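# Exactly Optimal Algorithm Design via Electric Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boyd, Parshakova, Ryu, and Suh obtain convergent optimization algorithms by connecting subdifferentials to dissipative circuits. We show that this principle, with one added component, yields the best possible algorithms. Take any number of linearly coupled convex functions and any finite schedule of gradient calls, proximal calls, and communication. Measure error by squared distance or by a Lagrangian gap. We prove that the dimension-free minimax error over all deterministic algorithms equals the value of one explicit semidefinite program, whose feasible points are circuits. For repeated rounds on a fixed network, time-invariant circuits determine the optimal linear rate. As one consequence, on every network, eight local gradient steps per round give the same optimal rate as any number of exact proximal steps.

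## 1 Introduction

For a few problem classes, we know a first-order method whose worst-case error cannot be improved at all [3–7]. Each required its own design and its own lower bound. For splitting and distributed methods in general, there are many convergent algorithms, but optimality is usually known only up to constants, and only on the worst network in a class.

Boyd, Parshakova, Ryu, and Suh [1] organize many of these algorithms by viewing $\partial f$ as a nonlinear resistor attached to a circuit. The designer picks the circuit, and a nonconvex program searches for a discretization that dissipates energy. This leaves two questions. Is anything lost by considering only circuits? And which circuit is best? We show that nothing is lost once each terminal has an averaging buffer, and that finding the best circuit is a convex problem.

**Optimization problem formulation.** Our motivating problem is

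$$\text{minimize }\ f_1(x_1)+\dots+f_N(x_N)\qquad\text{subject to }\ x\in\mathcal R(E^\intercal),\tag{1}$$

where $x_i\in\mathbf R^d$, and $f_i$ is $\mu_i$-strongly convex and $L_i$-smooth with $0\le\mu_i<L_i\le\infty$. A primal-dual solution satisfies $y_i^\star\in\partial f_i(x_i^\star)$ and $(x^\star,y^\star)\in\mathcal R(E^\intercal)\times\mathcal N(E)$.

**Example.** The choice $E=\mathbf 1^\intercal$ gives the consensus problem. Some agents may have gradient oracles and others proximal oracles. They may work at different speeds and communicate over a known sequence of directed graphs. Our main theorem gives the exact optimal error for every such arrangement and every number of steps.

### 1.1 Preliminaries and Notation

CCP means closed, convex, and proper, and $\varphi^*$ is the conjugate of $\varphi$. Matrices act blockwise on tuples of vectors. We write $\operatorname{sym}A=(A+A^\intercal)/2$ and $\Pi=\mathbf 1\mathbf 1^\intercal/N$.

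The pre-Moreau envelope, as used in [1], puts all function classes and oracles in one form. Let $R=1/(L-\mu)$. The functions $f$ with parameters $(\mu,L)$ correspond bijectively to the CCP functions $\varphi$, where $f-\frac\mu2\|\cdot\|^2$ is the $R$-Moreau envelope of $\varphi$ (and equals $\varphi$ if $R=0$). Then

$$y\in\partial f(x)\iff j\in\partial\varphi(u),\qquad j=y-\mu x,\quad u=x-Rj.$$

Solving $x+\gamma y=c$ is a proximal call if $\gamma>0$ and a gradient call if $\gamma=0$. In the new variables it reads

$$u+rj=q,\qquad j\in\partial\varphi(u),\tag{2}$$

with $r=R+\gamma/(1+\gamma\mu)$ and $q=c/(1+\gamma\mu)$. So it suffices to study arbitrary CCP functions and calls (2) with restricted stepsize $r>0$.

Prior works are reviewed in §A.

### 1.2 Contributions

Our main result, Theorem 3.1, identifies the minimax error of every schedule with the value of a semidefinite program (SDP). Primal feasible points give algorithms. Dual points give lower bounds for all deterministic algorithms, including nonlinear ones with adaptive stepsizes and unlimited messages. There is no linear-span assumption.

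In §4, we solve the SDP in closed form for nonsmooth consensus, characterize the optimal linear rate on every network with gradient or proximal oracles, and show that a fixed number of local gradient steps already gives all the benefit of local computation.

## 2 Optimization with buffered circuits

### 2.1 Interconnects

**Static interconnect.** There are $N$ ports, each with an unknown CCP function $\varphi_i$ on $\mathbf R^d$. The coupling is given by known row vectors $P_i,Q_i\in\mathbf R^{1\times n}$. An *instance* consists of the functions and a point $z\in(\mathbf R^d)^n$ such that

$$\|z\|\le1,\qquad j_i^\star\in\partial\varphi_i(u_i^\star),\qquad\text{where }u_i^\star=P_iz,\quad j_i^\star=Q_iz.$$

For (1), $z$ parametrizes $(x^\star,y^\star)$. The parametrization fixes the norm in which the initial error is measured. Define the nonnegative convex functions

$$D_i(u)=\varphi_i(u)-\varphi_i(u_i^\star)-\langle j_i^\star,u-u_i^\star\rangle,\qquad D_i^*(j)=\varphi_i^*(j)-\varphi_i^*(j_i^\star)-\langle u_i^\star,j-j_i^\star\rangle.$$

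**Schedule.** A schedule is a finite set of calls with a strict partial order. The relation $e'\prec e$ means that the answer to $e'$ is available when $e$ is made. Call $e$ has a port $i(e)$ and a stepsize interval $[r_e^-,r_e^+]\subset(0,\infty)$, possibly a single point. The calls of each port form a nonempty chain. We abbreviate $P_{i(e)}$ as $P_e$, and likewise for other port data.

An *algorithm* chooses $q_e$ and $r_e\in[r_e^-,r_e^+]$ as arbitrary Borel functions of the answers to calls $e'\prec e$. The answer is the solution $(u_e,j_e)$ of (2), together with the function value at $u_e$. From all answers, the algorithm forms Borel outputs $\hat x,\hat u_1,\dots,\hat u_N$. Its loss is

$$\|\hat x-Mz\|^2+\sum_{i:\,\omega_i>0}\omega_iD_i(\hat u_i),\tag{3}$$

for a given matrix $M$ and weights $\omega_i\ge0$. Examples are the squared distance to $x^\star$ and, when $\mu_i=0$ and $L_i=\infty$, the Lagrangian gap of (1). The *minimax risk* $\mathsf R$ is the infimum over algorithms of the supremum of (3) over all dimensions and instances.

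We assume that $P_e+rQ_e\ne0$ for all $r\in[r_e^-,r_e^+]$, and that $P_i\neq0$ if $\omega_i>0$. This only excludes ports for which the correct query or output is known in advance to be zero. It always holds for consensus with $N\ge2$.

**Dynamic interconnect.** Each call has a terminal voltage $v_e$ and a terminal current $w_e$. A dynamic interconnect is a triple $(\lambda,F,H)$ imposing

$$\lambda_ev_e=-\sum_{e'\preceq e}F_{ee'}w_{e'},\qquad \hat x=Hw.\tag{4}$$

Here $\lambda_e>0$, and $F_{ee'}=0$ unless $e'\preceq e$. Let $\Lambda_e$ be the sum of $\lambda_{e'}$ over calls $e'\preceq e$ of the same port.

### 2.2 Composing interconnects with $\partial\varphi$

Equation (4) asks for a point on a line $v+r'w=q'$, where $q'$ is known and $r'=F_{ee}/\lambda_e$. The oracle may not offer the stepsize $r'$. We therefore insert a *buffer*, which stores weighted averages $\bar u,\bar j$ of the port's past terminal voltages and currents. If the accumulated weight is $\Lambda$, its energy is

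$$W=\Lambda\big(D(\bar u)+D^*(\bar j)\big).$$

An empty buffer has zero weight and zero energy.

**Lemma 2.1.** *Let a buffer have weight $\Lambda-\lambda\ge0$ and finite energy $W$, where $\lambda>0$. Suppose*

$$r^-\lambda/\Lambda\le r'\le r^+\Lambda/\lambda .$$

*For any $q'$, one call with stepsize in $[r^-,r^+]$ produces $(v,w)$ with $v+r'w=q'$, and a buffer of weight $\Lambda$ whose energy satisfies*

$$W^+\le W+\lambda\langle v-u^\star,w-j^\star\rangle.$$

*Proof.* Let $r$ be the point of $[r^-,r^+]$ nearest to $r'$. Put

$$\alpha=\lambda\max\{r'/r-1,0\},\qquad \beta=\lambda\max\{r/r'-1,0\}.$$

Then $\alpha\beta=0$ and $\alpha,\beta\le\Lambda-\lambda$. Make the call with $q=(\lambda q'+\alpha\bar u+r'\beta\bar j)/(\lambda+\alpha)$, and set

$$v=u+\tfrac\alpha\lambda(u-\bar u),\qquad w=j+\tfrac\beta\lambda(j-\bar j).$$

Substitution gives $v+r'w=q'$. Update the average by

$$\Lambda\bar u^+=(\Lambda-\lambda)\bar u+\lambda v=(\Lambda-\lambda-\alpha)\bar u+(\lambda+\alpha)u,$$

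and update $\bar j$ in the same way with $w,\beta,j$. We have $D(u)+D^*(j)=\langle u-u^\star,j-j^\star\rangle$. Since $\alpha\beta=0$, the subgradient inequality gives

$$\lambda\langle v-u^\star,w-j^\star\rangle\ge(\lambda+\alpha)D(u)-\alpha D(\bar u)+(\lambda+\beta)D^*(j)-\beta D^*(\bar j).$$

By convexity, the right side is at least $W^+-W$. ∎

A buffer thus acts as a passive impedance transformer. It can raise or lower the stepsize by any factor up to $\Lambda/\lambda$.

### 2.3 Energy dissipation

We call a dynamic interconnect *admissible* if

$$r_e^-\frac{\lambda_e^2}{\Lambda_e}\le F_{ee}\le r_e^+\Lambda_e\quad\text{for all }e,\qquad\sum_{e:\,i(e)=i}\lambda_e\ge\omega_i\quad\text{for all }i.\tag{5}$$

We call it *$\nu$-dissipative* if, for all $w$ and $z$ with scalar entries,

$$\|Hw-Mz\|^2+\sum_e\big\langle Q_ez-w_e,\ (Fw)_e+\lambda_eP_ez\big\rangle\le\nu\|z\|^2.\tag{6}$$

Summing over coordinates extends (6) to vector entries.

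**Proposition 2.2.** *An admissible $\nu$-dissipative interconnect defines a fixed-coefficient algorithm with loss at most $\nu$ on every instance.*

*Proof.* Start with empty buffers and implement (4) by Lemma 2.1. Output $\hat x=Hw$, and let $\hat u_i$ be the final $\bar u_i$. The sum in (6) equals $\sum_e\lambda_e\langle v_e-u_e^\star,w_e-j_e^\star\rangle$. It is at least the final energy of the buffers, hence at least $\sum_i\omega_iD_i(\hat u_i)$. ∎

To see the circuit energy in (6), number the calls in an order compatible with $\prec$. Let $\mathcal E_k$ be the supremum of the left side over the currents after call $k$, with the first $k$ summands omitted. It is finite by (6), and nonnegative because one may choose $w_e=Q_ez$. It is therefore a quadratic form $\|\xi_k-\xi_k^\star\|^2$, with $\xi_k$ linear in past currents and $\xi_k^\star$ linear in $z$. Moreover,

$$\mathcal E_k-\mathcal E_{k-1}+\lambda_k\langle v_k-u_k^\star,w_k-j_k^\star\rangle\le0.$$

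This is the sufficient dissipativity condition of [1], with coefficients that may vary in time.

## 3 Automatic design

Let $\nu^\star$ be the infimum in the problem

$$\text{minimize }\ \nu\qquad\text{subject to (5) and (6)},\tag{7}$$

with variables $\nu,\lambda,F,H$. Schur complements turn (5) and (6) into linear matrix inequalities, so (7) is an SDP. It is feasible: take $H=0$, $F=\operatorname{diag}(r_e^+\lambda_e)$, and first $\lambda$, then $\nu$, large. By convexity, allowing $\lambda\ge0$ does not change its value.

**Theorem 3.1.** *For every static interconnect, schedule, and loss as in §2.1,*

$$\mathsf R=\nu^\star.$$

*More precisely, every feasible point of (7) gives an algorithm with loss at most $\nu$ in every dimension. For every $\nu<\nu^\star$ there is a $d_0$ such that, in each dimension $d\ge d_0$, every algorithm has loss greater than $\nu$ on some instance.*

The upper bound is Proposition 2.2. The lower bound is proved in §B, along the following lines. A dual point of (7) specifies which direction each call may reveal. Its multiplier for $F_{ee}$ indicates whether the algorithm would prefer a larger or a smaller stepsize. In the first case, an adversary answers from a maximum of affine functions. In the second, it does the same for the conjugate. The main work is to show that these two kinds of answers can be mixed in any order and still come from a single convex function.

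## 4 Optimal circuits for classical problems

### 4.1 Nonsmooth consensus

Consider consensus with $N\ge2$ CCP functions and $\|x^\star\|^2+\|y^\star\|^2\le1$. In each of $T$ rounds, all agents make one proximal call in parallel, with stepsize in $[r^-,r^+]$, and share the answers. The loss is

$$\sum_i\big(f_i(\hat u_i)-f_i(x_i^\star)-\langle y_i^\star,\hat u_i\rangle\big).$$

**Corollary 4.1.** *Let $s=\min\{r^+,1/r^-\}$, $A_0=0$, and $A_t=A_{t-1}+\ell_t$, where $\ell_t$ is the largest $\ell\le1$ with $\ell^2\le s(A_{t-1}+\ell)$. Then*

$$\mathsf R=\frac1{4A_T}.$$

*If $s\ge1$, then $A_T=T$. In general, $A_T\ge T-1/s$.*

The proof is in §C. A stepsize that is wrong by a factor of 100 thus costs an optimal method at most 100 additional rounds, whatever the target accuracy.

### 4.2 Decentralized optimization

Consider a strongly connected directed graph on $N\ge2$ ports, and let $d_{il}$ be the distance from $l$ to $i$. In each round, port $i$ makes one call with stepsize in $[r_i^-,r_i^+]$, and then messages move one hop. So $(l,s)\prec(i,t)$ exactly when $t-s\ge\max\{d_{il},1\}$.

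Let $z=j^\star$ and $u^\star=-Zj^\star$, with $Z$ irreducible. Consensus with $\sum_i\mu_i>0$ has this form, with

$$Z=\operatorname{diag}\Big(\frac1{L_i-\mu_i}\Big)+\frac{\mathbf 1\mathbf 1^\intercal}{\sum_i\mu_i}.$$

Take $M=I$ and $\omega=0$, which measures the primal-dual error. Let $\mathsf R_T$ be the minimax risk for $T$ rounds.

For an orthogonal matrix $U$ of any size and a matrix $G$, put

$$F(\zeta)=\sum_{k\ge0}F_k\zeta^k=G^\intercal(I+\rho\zeta U)(I-\rho\zeta U)^{-1}G.\tag{8}$$

This is the impedance of a lossless discrete-time circuit damped by the factor $\rho$. After the substitution $\zeta=(1-s)/(1+s)$, it is the impedance of an RLC multiport with ideal transformers and gyrators [20].

We call $\rho\in(0,1)$ *realizable* if, for some such $F$ and some $\lambda\in(0,\infty)^N$,

- (i) $(F_k)_{il}=0$ for $k<d_{il}$;
- (ii) $F(1)=\operatorname{diag}(\lambda)Z$;
- (iii) $(1-\rho^2)r_i^-\le (F_0)_{ii}/\lambda_i\le r_i^+/(1-\rho^2)$ for all $i$.

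These conditions describe the network, the problem, and the oracles, respectively. For fixed $\rho$, they are convex in $(F,\lambda)$.

**Theorem 4.2.** *Let $\rho^\star$ be the infimum of the realizable $\rho$, or $1$ if there are none. Then*

$$\lim_{T\to\infty}\mathsf R_T^{1/(2T)}=\rho^\star.$$

*Every realizable $\rho$ gives a finite-memory method with constant coefficients and error $O(\rho^T)$.*

### 4.3 Local steps

Now consider consensus with common parameters $0<\mu<L<\infty$, and let $\kappa=L/\mu$. Each agent may make $\tau$ consecutive calls per round. Define $\rho_\infty$ like $\rho^\star$, but without condition (iii).

**Corollary 4.3.** *On every strongly connected graph, $\liminf_T\mathsf R_T^{1/(2T)}\ge\rho_\infty$ for every $\tau$, even with proximal calls of arbitrary stepsize. With $\tau=8$ gradient calls, the limit equals $\rho_\infty$. On the complete graph,*

$$\rho_\infty=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

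*There, four gradient calls per round attain $\rho_\infty$, while one gradient call cannot beat $1-1/\sqrt\kappa$.*

Theorem 4.2 and Corollary 4.3 are proved in §D.

**Example.** The method for the complete graph is explicit. Let $\rho=\rho_\infty$ and $\sigma=\sqrt\rho$, and let $p_1,\dots,p_4$ be proportional to $\sigma^{-m}$ with sum one. In each round, agent $i$ performs, for $m=1,\dots,4$,

$$x_i=\bar u_i+\frac{q_i-\bar u_i}{\sqrt\kappa},\qquad v_i^m=q_i-\frac{\sqrt\kappa}{L-\mu}\big(\nabla f_i(x_i)-\mu x_i\big),\qquad\bar u_i\leftarrow\sigma\bar u_i+(1-\sigma)v_i^m.$$

One communication then sets $q\leftarrow\rho(2\Pi-I)\big(2\sum_mp_mv^m-q\big)$.

## 5 Conclusion

Dissipative circuits with averaging buffers come arbitrarily close to the minimax error under every schedule, and one convex program both designs them and certifies that no algorithm does better. Our circuits are more general than the transformerless RLC circuits of [1], and their messages may grow with the network. The lower bounds concern deterministic algorithms in high dimension. Residual-norm criteria, stochastic oracles, and couplings accessed through products with an unknown matrix are not covered.

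## References

[1] S. P. Boyd, T. Parshakova, E. K. Ryu, J. J. Suh. Optimization algorithm design via electric circuits. *NeurIPS*, 2024.

[2] Y. Drori, M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.*, 2014. A. B. Taylor, J. M. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.

[3] D. Kim, J. A. Fessler. Optimized first-order methods for smooth convex minimization. *Math. Program.*, 2016. Y. Drori. The exact information-based complexity of smooth convex minimization. *J. Complexity*, 2017.

[4] A. Taylor, Y. Drori. An optimal gradient method for smooth strongly convex minimization. *Math. Program.*, 2023.

[5] Y. Drori, A. Taylor. On the oracle complexity of smooth strongly convex minimization. *J. Complexity*, 2022.

[6] U. Jang, S. Das Gupta, E. K. Ryu. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704.

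[7] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, A. B. Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929.

[8] Y. Drori, A. B. Taylor. Efficient first-order methods for convex minimization: a constructive approach. *Math. Program.*, 2020.

[9] S. Das Gupta, B. P. G. Van Parys, E. K. Ryu. Branch-and-bound performance estimation programming. *Math. Program.*, 2024.

[10] B. Grimmer, S. Jo, C. Park. On minimax optimality and uniqueness of fixed-step first-order methods for smooth convex optimization. arXiv:2609.07671.

[11] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.

[12] C. Scherer, C. Ebenbauer. Convex synthesis of accelerated gradient algorithms. *SIAM J. Control Optim.*, 2021.

[13] J. Miller, C. Scherer, F. Jakob, A. Iannelli. Structure, analysis, and synthesis of first-order algorithms. arXiv:2603.24795. I. K. Ozaslan, T. T. Georgiou, M. R. Jovanović. Automated algorithm design via Nevanlinna–Pick interpolation. arXiv:2509.21416.

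[14] B. Van Scoy, R. A. Freeman, K. M. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. *IEEE Control Syst. Lett.*, 2018.

[15] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

[16] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017. D. Kovalev, A. Salim, P. Richtárik. Optimal and practical algorithms for smooth and strongly convex decentralized optimization. *NeurIPS*, 2020.

[17] B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.

[18] P. Giselsson, S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Trans. Automat. Control*, 2017. L. Briceño-Arias, F. Roldán. Optimal leveraging of smoothness and strong convexity for Peaceman–Rachford splitting. arXiv:2601.12190.

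[19] G. Lan, Y. Zhou. An optimal randomized incremental gradient method. *Math. Program.*, 2018. A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.

[20] B. D. O. Anderson, S. Vongpanitlerd. *Network Analysis and Synthesis*. Prentice-Hall, 1973.

[21] J. C. Willems. Dissipative dynamical systems. *Arch. Ration. Mech. Anal.*, 1972.

## A Prior works

**Exactly optimal methods.** Performance estimation [2] led to optimal methods for one function [3–5] and for a smooth function plus a proximable one [6, 7]. Minimax optimality and uniqueness of fixed-step methods are studied in [10]. Optimizing a method together with its proof is usually posed as a nonconvex program [1, 9], although a change of variables makes it convex in the single-function setting of [4]. Our closest antecedents are [8], which derives methods from the dual of an SDP with orthogonality constraints, and [5], which builds hard functions from interpolation data. We use both ideas. To our knowledge, an exact result for arbitrary couplings and schedules is new, as are the two-sided condition (5) and the adversary that matches it.

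**Dissipativity and synthesis.** The energy in §2.3 is an available storage in the sense of Willems [21]. Robust control is used to analyze and synthesize algorithms in [11–14], and $1-1/\sqrt\kappa$ is the rate of the triple momentum method [14]. The voltage half of Lemma 2.1 is the averaging argument behind Nesterov acceleration, in the form found in [19]. With geometric weights it is the off-by-one constraint of [11]. The current half is its conjugate. Theorem 3.1 shows that optimal design needs no other consequence of convexity.

**Distributed optimization.** Order-optimal bounds for distributed problems appear in [15, 16]. Our schedules are a version of the graph oracle model of [17], and hiding directions by a random rotation is a standard technique used there. The factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ is familiar from communication lower bounds [15] and from Peaceman–Rachford splitting with exact proximal steps [18]. Corollary 4.3 attains it with four gradients per round, for every $\kappa$.

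## B Proof of Theorem 3.1

### B.1 Dualization

Take vectors $z_1,\dots,z_n$ and $(g_e)$ in a finite-dimensional Euclidean space. Put $u_i^\star=P_iz$ and $j_i^\star=Q_iz$, and define

$$J_e=j_e^\star-g_e,\qquad K_e=\operatorname{span}\{g_{e'}:e'\prec e\},\qquad K=\operatorname{span}\{g_e\}.$$

We call $(z,g)$ a *plan* if $J_e\perp K_e$ for all $e$. Set $c_e=\langle J_e,u_e^\star\rangle$ and $\eta_e=-\langle J_e,g_e\rangle$. For a plan, the left side of (6) at $w=g$ equals

$$\|Hg-Mz\|^2+\sum_e(\lambda_ec_e-\eta_eF_{ee}).\tag{9}$$

The *margin* $m_i$ is the infimum of $\sum_{i(e)=i}(\lambda_ec_e-\eta_eF_{ee})$, taken over positive weights on port $i$ with sum one and over $F_{ee}$ in the intervals of (5). Below, $\operatorname{dist}^2(Mz,K)$ is summed over the rows of $M$.

**Lemma B.1.** *If $\nu<\nu^\star$, there is a plan with $\|z\|\le1$, all $m_i>0$, $u_i^\star\notin K$ whenever $\omega_i>0$, and*

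$$\operatorname{dist}^2(Mz,K)+\sum_i\omega_im_i>\nu.$$

*Proof.* We combine three plans.

*A plan with large value.* Fix $\nu'\in(\nu,\nu^\star)$. Consider the quadratic forms in $(z,w)$ that dominate the left side of (6) minus $\nu'\|z\|^2$, for some admissible interconnect. They form a convex set that does not contain zero. Hence some nonzero symmetric matrix has nonnegative inner product with all of them. It is positive semidefinite, because the set is closed under adding positive semidefinite forms. Write it as the Gram matrix of vectors $(z,g)$.

At $w=g$, the left side of (6) is now at least $\nu'\|z\|^2$ for every admissible interconnect. If $z=0$, taking $H=0$ and $F$ diagonal forces $g=0$, a contradiction. So we may scale to $\|z\|=1$. The entries $F_{ee'}$ with $e'\prec e$ are free, which forces $J_e\perp K_e$.

Minimize (9). The intervals in (5) are homogeneous in $(\lambda,F)$, and the total weight of port $i$ may be any number above $\omega_i$. We obtain $m_i\ge0$ and

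$$\operatorname{dist}^2(Mz,K)+\sum_i\omega_im_i\ge\nu'.$$

*A plan with positive margins.* Let $S(\lambda,F)$ be the quadratic form given by the sum in (6). Consider all forms that dominate some $S(\lambda,F)$ with

$$\lambda\ge0,\qquad\sum_e\lambda_e=1,\qquad0\le F_{ee}\le r_e^+\Lambda_e,\qquad r_e^-\lambda_e^2\le F_{ee}\Lambda_e.$$

This convex set is the sum of a compact set, the positive semidefinite cone, and the subspace $\{S(0,F):\operatorname{diag}F=0\}$. The subspace meets the cone only at zero, because a strictly triangular matrix with semidefinite symmetric part vanishes. So the set is closed.

We claim it does not contain zero. Suppose $S(\lambda,F)\preceq0$. Then $\operatorname{sym}F\succeq0$. The form vanishes at $w_e=Q_ez$, so its gradient in $w$ vanishes there too. This gives

$$\sum_{e'\preceq e}F_{ee'}Q_{e'}+\lambda_eP_e=0.$$

Take a minimal $e$ with $\lambda_e>0$. For $e'\prec e$ we have $\Lambda_{e'}=0$, hence $F_{e'e'}=0$, hence $F_{ee'}=0$. Also $\Lambda_e=\lambda_e$, so $r=F_{ee}/\lambda_e$ lies in $[r_e^-,r_e^+]$. Then $P_e+rQ_e=0$, which §2.1 excludes.

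Strict separation now gives a Gram matrix, and as before a plan, with all margins positive.

*Combination.* As a third plan, take orthonormal $z_1,\dots,z_n$ and $g=0$. Orthogonal direct sums of plans are plans, and both the margins and $\operatorname{dist}^2(Mz,K)$ are superadditive. Add the first plan scaled by slightly less than one, a small multiple of the second, and a much smaller multiple of the third. The third component ensures $u_i^\star\notin K$ whenever $P_i\ne0$. ∎

### B.2 Primal and dual calls

Fix this plan and one port. Drop the port index and number its calls $t=1,\dots,T$. Call $t$ is *primal* if $\eta_t\ge0$ and *dual* otherwise.

**Lemma B.2.** *There are numbers $\delta_t\ge0$ with the following properties.*

- *For a primal call, $\delta_t=r_t^+\eta_t$ and $\langle J_t,u^\star\rangle\ge m+\sum_{s\ge t}\delta_s$.*
- *For a dual call, there is $h_t\in K_t+\operatorname{span}\{g_t\}$ such that $V_t=u^\star-h_t$ satisfies*

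$$V_t\perp K_t,\qquad-\langle V_t,h_t\rangle=r_t^-\delta_t,\qquad\langle V_t,j^\star\rangle\ge m+\sum_{s\ge t}\delta_s.$$

*Proof.* In the definition of $m$, the minimizing $F_{tt}$ is $r_t^+\Lambda_t$ for a primal call and $r_t^-\lambda_t^2/\Lambda_t$ for a dual call. Write

$$\lambda_t^2/\Lambda_t=\max_{0\le\sigma_t\le1}\big(2\sigma_t\lambda_t-\sigma_t^2\Lambda_t\big).$$

The resulting expression is linear in $\lambda$ and concave in $\sigma$, and $\sigma$ ranges over a compact convex set. By the minimax theorem, a single $\sigma$ makes it at least $m$ for all $\lambda$.

Put $\delta_t=r_t^+\eta_t$ for primal calls and $\delta_t=\sigma_t^2r_t^-|\eta_t|$ for dual calls. Comparing coefficients of $\lambda_t$ proves the claim for primal calls. For dual calls it gives

$$c_t+2\sigma_tr_t^-|\eta_t|\ge m+\sum_{s\ge t}\delta_s.\tag{10}$$

Consider a dual call, and let $\Pi_t$ project onto $K_t$. Since $J_t\perp K_t$ and $\eta_t\ne0$, we have $g_t=\Pi_tj^\star+p\,\mathbf n$ for some $p>0$ and unit vector $\mathbf n\perp K_t$. Let $\alpha=\langle j^\star,\mathbf n\rangle$ and $\beta=-\langle u^\star,\mathbf n\rangle$. Then $|\eta_t|=p(\alpha-p)$.

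Choose $p'\ge\max\{\beta,0\}$ with $p'(p'-\beta)=r_t^-\delta_t$, and set $h_t=\Pi_tu^\star-p'\mathbf n$. The first two properties follow directly. By the arithmetic-geometric mean inequality,

$$\langle V_t,j^\star\rangle-c_t=p'(\alpha-p)+p(p'-\beta)\ge2\sqrt{r_t^-\delta_t|\eta_t|}=2\sigma_tr_t^-|\eta_t|.$$

Together with (10), this proves the third. ∎

### B.3 The adversary

**Constants.** Take $\varepsilon>0$ small enough that $m>2T\varepsilon$ at every port. At each port, define budgets by $a_{T+1}=m-2T\varepsilon$, $b_{T+1}=0$, and

$$(a_t,b_t)=(a_{t+1},b_{t+1})+\begin{cases}(\delta_t+2\varepsilon,\ 0)&t\text{ primal},\\(0,\ \delta_t+2\varepsilon)&t\text{ dual}.\end{cases}$$

Lemma B.2 gives

$$\langle J_t,u^\star\rangle\ge a_t+b_t\quad(t\text{ primal}),\qquad\langle V_t,j^\star\rangle\ge a_t+b_t\quad(t\text{ dual}).\tag{11}$$

Let $\pi=\langle u^\star,j^\star\rangle/2$. Put $\gamma_t=\pi-a_t+\varepsilon$ for primal calls and $\gamma_t=\pi-b_t+\varepsilon$ for dual calls. Choose positive constants $B,C,B'$, in this order, so that for all relevant $t$,

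$$\begin{aligned}B&\ge1+\max\{\|u^\star\|,\|h_t\|\},\\ C&\ge\max\{B\|g_t\|-\gamma_t,\ B\|j^\star\|-\pi+a_1\},\\ B'&\ge\max\{C-\gamma_t,\ C-\pi+b_1\}.\end{aligned}$$

None of these constants depends on the algorithm or on $d$.

**Answers.** Embed the space of the plan in $\mathbf R^d$ by a uniformly random linear isometry $O$, and keep the same names for the embedded vectors. Denote the earlier answers at a port by $(u_s,j_s,\phi_s)$, where $\phi_s$ is the reported function value. Put $\phi_s^*=\langle u_s,j_s\rangle-\phi_s$.

A primal call is answered as if the function were

$$\Phi(u)=\max\Big\{\langle g_t,u\rangle-\gamma_t,\ \max_{s<t}\big(\langle j_s,u\rangle-\phi_s^*\big)\Big\}\quad\text{for }\|u\|\le B,$$

and $+\infty$ elsewhere. A dual call is answered as if the *conjugate* of the function were

$$\Psi(j)=\max\Big\{\langle h_t,j\rangle-\gamma_t,\ \max_{s<t}\big(\langle u_s,j\rangle-\phi_s\big),\ B\|j\|-C\Big\}.$$

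The terms involving $B$ serve only to handle very large queries.

Let $S_e=K_e+\operatorname{span}\{q_{e'}:e'\preceq e\}$. For a primal call, $j_t$ is a convex combination of $g_t$ and earlier $j_s$, plus a nonnegative multiple of $u_t$. For a dual call with $j_t\ne0$, $u_t$ is a nonnegative combination of $h_t$ and earlier $u_s$ with total weight at most one, plus a nonnegative multiple of $j_t$. Substitute into $u_t+r_tj_t=q_t$. By induction, each answer lies in $S_t+\operatorname{span}\{g_t\}$, and

$$\begin{aligned}u_t&=y-\theta g_t,&&y\in S_t,\quad0\le\theta\le r_t^+&&(t\text{ primal}),\\j_t&=y-\theta h_t,&&y\in S_t,\quad0\le\theta\le1/r_t^-&&(t\text{ dual}).\end{aligned}\tag{12}$$

The second line is trivial if $j_t=0$.

**Hidden directions.** By induction along $\prec$, the answers preceding $e$, and hence $S_e$, are determined by the restriction of $O$ to $K_e$. Conditionally on that restriction, the image of a plan vector orthogonal to $K_e$ is uniform on a sphere in $K_e^\perp$. Since $\dim S_e$ is bounded independently of $d$, the squared norm of its projection onto $S_e$ has expectation $O(1/d)$, uniformly over algorithms. This applies to $J_e$, and to $V_e$ for dual calls.

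The same holds for plan vectors orthogonal to $K$ and the space $S$ spanned by $K$, all queries, and all outputs. Apply it to the components of $Mz$ orthogonal to $K$. At each port with $\omega>0$, also apply it to a vector $X\perp K$ with $\langle X,u^\star\rangle=a_{T+1}$, which exists because $u^\star\notin K$.

By Markov's inequality, for all large $d$ we can fix $O$ so that these finitely many projections are as small as we wish. In particular, we may assume

$$|\langle J_t,y\rangle|,\ |\langle V_t,y\rangle|\le\varepsilon\quad(y\in S_t),\qquad|\langle X,y\rangle|\le\varepsilon\quad(y\in S),\tag{13}$$

for all such $y$ with $\|y\|\le B+B'+\max_tr_t^+\|g_t\|+\max_t\|h_t\|/r_t^-$. We may also assume

$$\|\hat x-Mz\|^2\ge\operatorname{dist}^2(Mz,S)\ge\operatorname{dist}^2(Mz,K)-\varepsilon.\tag{14}$$

**Consistency.** Define

$$\Delta_s=\phi_s+\pi-\langle j^\star,u_s\rangle,\qquad\Delta_s^*=\phi_s^*+\pi-\langle u^\star,j_s\rangle.$$

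We prove by induction on $t=1,\dots,T+1$ that, for all $s,s'<t$,

- (I1) $\phi_s+\phi_{s'}^*\ge\langle u_s,j_{s'}\rangle$;
- (I2) $\|u_s\|\le B$ and $\phi_s^*\ge B\|j_s\|-C$;
- (I3) $\Delta_s\ge a_t$ and $\Delta_s^*\ge b_t$.

The budgets are nonincreasing, so only conditions involving the new answer need to be checked.

*Primal call.* Here $\phi_t=\Phi(u_t)$ and $\phi_t^*=\Phi^*(j_t)$. For $s<t$, (I3) and (13) give

$$\phi_s-\big(\langle g_t,u_s\rangle-\gamma_t\big)=\Delta_s-a_t+\varepsilon+\langle J_t,u_s\rangle\ge0.$$

With (I1) and (I2), this shows $\Phi(u_s)\le\phi_s$. The Fenchel–Young inequality then gives $\phi_s+\phi_t^*\ge\langle u_s,j_t\rangle$. The definition of $\Phi$ gives $\phi_t+\phi_s^*\ge\langle u_t,j_s\rangle$. This proves (I1). On the ball we have $\Phi\le C$, which proves (I2).

By (11) and (I3), $\Phi(u^\star)\le\pi-b_t$. Hence $\Delta_t^*\ge\pi-\Phi(u^\star)\ge b_t=b_{t+1}$. Finally, (12) and (13) give

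$$\Delta_t\ge a_t-\varepsilon-\langle J_t,u_t\rangle\ge a_t-2\varepsilon-r_t^+\eta_t=a_{t+1}.$$

*Dual call.* Here $\phi_t^*=\Psi(j_t)$ and $\phi_t=\Psi^*(u_t)$. Let $s<t$. If $\|j_s\|\le B'$, then

$$\phi_s^*-\big(\langle h_t,j_s\rangle-\gamma_t\big)=\Delta_s^*-b_t+\varepsilon+\langle V_t,j_s\rangle\ge0.$$

If $\|j_s\|>B'$, then $\langle h_t,j_s\rangle-\gamma_t\le B\|j_s\|-C\le\phi_s^*$. In both cases $\Psi(j_s)\le\phi_s^*$, and (I1) follows as before. Property (I2) holds because $\Psi$ is $B$-Lipschitz and at least $B\|\cdot\|-C$.

By (11), (I3), and the choice of $C$, we have $\Psi(j^\star)\le\pi-a_t$. Hence $\Delta_t\ge a_t=a_{t+1}$. If $\|j_t\|>B'$, then $\Delta_t^*\ge\|j_t\|-C+\pi\ge b_1$. Otherwise (12) and (13) give

$$\Delta_t^*\ge b_t-\varepsilon-\langle V_t,j_t\rangle\ge b_t-2\varepsilon-\delta_t=b_{t+1}.$$

This completes the induction.

**The instance.** At each port, let $\varphi$ be $+\infty$ outside the ball of radius $B$. On the ball, let it be the maximum of

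$$\langle j_s,u\rangle-\phi_s^*\quad(s\le T),\qquad\langle j^\star,u\rangle-\pi,\qquad\langle j^\star-X,u\rangle-\pi+a_{T+1}-\varepsilon,$$

where the last function is included only if $\omega>0$.

By (I1), (I3), and (13), all these affine functions are at most $\phi_s$ at $u_s$, with equality for the one of slope $j_s$. So $\varphi(u_s)=\phi_s$ and $j_s\in\partial\varphi(u_s)$. Since (2) has a unique solution, the algorithm run on these fixed functions receives exactly the answers above.

At $u^\star$, all the affine functions are at most $\pi$, with equality for $\langle j^\star,u\rangle-\pi$. So $j^\star\in\partial\varphi(u^\star)$, and we have a valid instance.

If $\omega>0$, then either $\hat u$ lies outside the ball and $D(\hat u)=\infty$, or (13) gives $D(\hat u)\ge a_{T+1}-2\varepsilon$. Together with (14), the loss is at least

$$\operatorname{dist}^2(Mz,K)+\sum_i\omega_im_i-O(\varepsilon).$$

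By Lemma B.1, this exceeds $\nu$ for small $\varepsilon$. ∎

## C Proof of Corollary 4.1

Take $z=x^\star+y^\star$. Then $P=\Pi$, $Q=I-\Pi$, $M=0$, and $\omega=\mathbf 1$, and we may set $H=0$. Problem (7) is convex and invariant under permutations of the agents. So we may assume that the weights $\lambda_t$ depend only on the round, and that

$$F=F^+\otimes\Pi+F^-\otimes(I-\Pi).$$

The matrices $F^\pm$ are lower triangular. Because calls within a round are parallel, they have a common diagonal $(\chi_t)$, which is positive by (5).

Condition (6) splits over the ranges of $\Pi$ and $I-\Pi$. In the second part, use $F^-w$ as the variable. Maximizing over $z$ shows that (6) is equivalent to $\nu>0$ and

$$\operatorname{sym}F^+\succeq\frac{\lambda\lambda^\intercal}{4\nu},\qquad\operatorname{sym}\big((F^-)^{-1}\big)\succeq\frac{\mathbf 1\mathbf 1^\intercal}{4\nu}.$$

The strictly lower triangular parts of $F^+$ and $(F^-)^{-1}$ are free. So these conditions can be met exactly when $\lambda_t^2/(4\nu)\le\chi_t\le4\nu$.

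Write $\lambda_t=4\nu\ell_t$ and $\Lambda_t=4\nu A_t$. A value $\chi_t$ that also satisfies (5) exists exactly when $\ell_t^2\le\min\{1,sA_t\}$. The remaining constraint is $4\nu A_T\ge1$. The largest allowed $\ell_t$ is nondecreasing in $A_{t-1}$, so the greedy choice maximizes $A_T$. Theorem 3.1 gives the formula for $\mathsf R$.

Until $\ell_t$ reaches one, $\ell_1=s$ and $\ell_t^2-s\ell_t=\ell_{t-1}^2$. Hence $\ell_t\ge\min\{1,st/2\}$, and

$$T-A_T\le\int_0^{2/s}(1-st/2)\,dt=1/s.\qquad∎$$

## D Proofs of Theorem 4.2 and Corollary 4.3

Throughout, let $\vartheta=(1+\rho)/(1-\rho)$. Diagonalizing $U$ in (8) gives

$$\vartheta^{-1}F_0\preceq\operatorname{sym}F(1)\preceq\vartheta F_0,\qquad F_0=G^\intercal G.\tag{15}$$

### D.1 Upper bound

We treat $\tau$ calls per round. Let $\sigma=\rho^{2/\tau}$ and $r_i'=(F_0)_{ii}/\lambda_i$. Assume (i), (ii), and

$$(1-\sigma)r_i^-\le r_i'\le r_i^+/(1-\sigma).\tag{16}$$

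For $\tau=1$, this is (iii). Starting from $\xi_1=0$, run

$$\operatorname{diag}(\lambda)v_t=2G^\intercal\xi_t-F_0w_t,\qquad\xi_{t+1}=\rho U(\xi_t-Gw_t).$$

By (i), $F_0$ is diagonal. Also $2G^\intercal\xi_t=-\sum_{k=1}^{t-1}F_kw_{t-k}$, whose $i$th entry involves only currents available to agent $i$. So each agent knows its line $v+r_i'w=q'$.

By (ii), the state $\xi^\star=-(I-\rho U)^{-1}\rho UGj^\star$ is an equilibrium with $(v,w)=(u^\star,j^\star)$. Expanding the square gives

$$\rho^{-2}\|\xi_{t+1}-\xi^\star\|^2=\|\xi_t-\xi^\star\|^2-\sum_i\lambda_i\langle v_{i,t}-u_i^\star,w_{i,t}-j_i^\star\rangle.\tag{17}$$

Let $p_1,\dots,p_\tau$ be proportional to $\sigma^{-m}$ with sum one. In round $t$, agent $i$ applies Lemma 2.1 to its line $\tau$ times, with weights $\lambda_i\rho^{-2t}p_m$. It takes $(v_{i,t},w_{i,t})$ to be the $p$-average of the results.

The successive weights form a geometric sequence with ratio $1/\sigma$. Give the buffer an initial weight equal to the sum of this sequence continued backward. The ratio of new to accumulated weight is then always $1-\sigma$. So (16) is the hypothesis of Lemma 2.1, and the coefficients do not depend on $t$.

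Initialize $(\bar u,\bar j)$ with the answer to a preliminary call at $q=0$. Then

$$D(\bar u)+D^*(\bar j)=\langle\bar u-u^\star,\bar j-j^\star\rangle\le\frac{\|u^\star+rj^\star\|^2}{4r},$$

so the initial energy is $O(\|z\|^2)$.

The function $\langle v-u^\star,w-j^\star\rangle$ is concave along each line, so its value at the average is at least its average value. By (17) and Lemma 2.1, the sum of $\rho^{-2t}\|\xi_t-\xi^\star\|^2$ and the buffer energies is nonincreasing. Hence $\|\xi_t-\xi^\star\|=O(\rho^t)$. Since $G^\intercal G\succ0$, the state equation gives $\|w_t-j^\star\|=O(\rho^t)$, uniformly over instances.

### D.2 Lower bound

Suppose $\rho$ is not realizable. We show that $\mathsf R_T\ge c\rho^{2T}$ for some $c>0$. Together with §D.1 and the trivial bound $\mathsf R_T\le1$, this proves Theorem 4.2.

**Separation.** Let $\bar d=\max d_{il}$. The tuples $(F_0,\dots,F_{\bar d},F(1))$ arising from (8) form a convex cone. It is generated by the tuples for which $U$ is a plane rotation and $\operatorname{tr}F_0=1$. These form a compact set in a hyperplane that misses the origin, so the cone is closed.

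Conditions (i)–(iii), with (iii) multiplied by $\lambda_i$ and with $\lambda$ in the unit simplex, define a polyhedron of tuples. It is disjoint from the cone. Indeed, if $\lambda_i=0$ at a common point, then $F(1)_{ii}=0$, so column $i$ of $G$ vanishes by (15). Thus $\lambda_lZ_{li}=0$ for all $l$. Irreducibility therefore forces $\lambda>0$, which would make $\rho$ realizable.

Recession directions of the polyhedron have $F(1)=0$. By (15), the two sets have no common nonzero recession direction, so they are strongly separated. Hence some functional

$$\sum_{k=0}^{\bar d}\langle Y_k,F_k\rangle+\langle Y,F(1)\rangle$$

is nonnegative on the cone and negative on the polyhedron.

Put $Y_k=0$ for $k>\bar d$. The free entries of the polyhedron force $(Y_k)_{il}=0$ for $k\ge\max\{d_{il},1\}$. Let $\eta_i=(Y_0)_{ii}$ and $c_i=-\sum_lY_{il}Z_{il}$. Taking $\lambda$ to be the $i$th unit vector gives

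$$c_i>\eta_ir'\qquad\text{for all }r'\in\big[(1-\rho^2)r_i^-,\ r_i^+/(1-\rho^2)\big].\tag{18}$$

**A stationary plan.** Set $\Gamma_k=Y+Y_k$. Identify $\mathbf R^2$ with $\mathbf C$. Let $U$ be multiplication by a unit complex number $\zeta$, and let the columns of $G$ be the entries of $b\in\mathbf C^N$. Nonnegativity on the cone says that

$$b^{\mathsf H}\Big(\operatorname{sym}\Gamma_0+\sum_{k\ge1}\rho^k\big(\Gamma_k\zeta^k+\Gamma_k^\intercal\zeta^{-k}\big)\Big)b\ge0.$$

The block Toeplitz matrices with this symbol are therefore positive semidefinite. After scaling time $t$ by $\rho^t$, we obtain vectors $J_{i,t}$, for $-\bar d\le t\le T+\bar d$, with

$$\langle J_{i,t},J_{l,s}\rangle=\rho^{2t}(\Gamma_{t-s})_{il}\quad(t>s),\qquad\|J_{i,t}\|^2=\rho^{2t}(Y_{ii}+\eta_i).$$

Put $z_i=J_{i,-\bar d}$ and $g_{i,t}=z_i-J_{i,t}$ for $1\le t\le T$. For $t\ge1$ and $t>s$,

$$\langle J_{i,t},z_l\rangle=\rho^{2t}Y_{il},\qquad\langle J_{i,t},g_{l,s}\rangle=-\rho^{2t}(Y_{t-s})_{il}.$$

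So $(z,g)$ is a plan, with $c_{i,t}=\rho^{2t}c_i$ and $\eta_{i,t}=\rho^{2t}\eta_i$.

For any positive weights on one port,

$$\sum_t\rho^{2t}\Lambda_t\le\frac{\sum_t\rho^{2t}\lambda_t}{1-\rho^2},\qquad\sum_t\rho^{2t}\frac{\lambda_t^2}{\Lambda_t}\ge(1-\rho^2)\sum_t\rho^{2t}\lambda_t.$$

The first inequality sums a geometric series, and the second follows from it by Cauchy–Schwarz. By (5) and (18), the sum in (9) is nonnegative for every admissible interconnect. Thus

$$\nu^\star\|z\|^2\ge\operatorname{dist}^2(z,K).$$

If $Y=0$, then (18) would give $\|J_{i,t}\|^2<0$. So some $Y_{il}$ is nonzero. Since $J_{i,T+\bar d}\perp K$,

$$\operatorname{dist}^2(z_l,K)\ge\frac{Y_{il}^2}{Y_{ii}+\eta_i}\,\rho^{2(T+\bar d)}.$$

The norm $\|z\|$ does not depend on $T$. Theorem 3.1 applies, because each row of the irreducible matrix $Z$ has a nonzero off-diagonal entry. This proves the claim. ∎

### D.3 Local steps

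**Lower bound.** For $\rho<\rho_\infty$, repeat §D.2 without (iii). The diagonal of $F_0$ is now free, so $\eta_i=0$ and $c_i>0$. Then $J_{i,t}\perp g_{i,t}$. Using $g_{i,t}$ for all $\tau$ calls of agent $i$ in round $t$ therefore gives a plan. The sum in (9) is nonnegative for all stepsizes, and again $\mathsf R_T\ge c\rho^{2T}$.

**Eight gradient calls.** Let $r=1/(L-\mu)$. A gradient call has stepsize $r$, and $Z=r(I+(\kappa-1)\Pi)$. Take any $\rho,F,\lambda$ satisfying (i) and (ii), and put $R'=\operatorname{diag}(r_i')$, which is positive by (15).

The matrix $R'^{-1}Z=F_0^{-1}F(1)$ has a real eigenbasis. Applying (15) to its eigenvectors places its eigenvalues in $[1/\vartheta,\vartheta]$. Hence

$$R'/\vartheta\preceq Z\preceq\vartheta R'.\tag{19}$$

Average (19) over permutations. With $\bar r$ the mean of the $r_i'$, we get $\bar r\le\vartheta r$ and $\kappa r\le\vartheta\bar r$. So $\kappa\le\vartheta^2$. The diagonal entries of (19) and of its inverse give

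$$\frac r\vartheta\le r_i'\le\frac\vartheta{(Z^{-1})_{ii}}\le\frac{2\vartheta r}{1+1/\kappa}\le\frac{2\vartheta r}{1+\vartheta^{-2}}.$$

Both sides of (16) thus follow from $2\vartheta(1-\sigma)\le1+\vartheta^{-2}$. For $\tau=8$ we have $\rho=\sigma^4$, and this inequality becomes

$$(1+\sigma^4)^3\le(1+\sigma)(1+\sigma^2)(1+\sigma^8).$$

By Hölder's inequality, the right side is at least $(1+\sigma^{11/3})^3$, so it holds. By §D.1, eight gradient calls attain every such $\rho$.

**The complete graph.** The inequality $\kappa\le\vartheta^2$ gives $\rho_\infty\ge(\sqrt\kappa-1)/(\sqrt\kappa+1)$. At this value of $\rho$, conditions (i) and (ii) hold with

$$U=2\Pi-I,\qquad G=\sqrt{\vartheta r}\,I,\qquad\lambda=\mathbf 1.$$

Here $r_i'=\vartheta r$. For $\tau=4$ we have $\rho=\sigma^2$ and $\vartheta(1-\sigma)=(1+\sigma^2)/(1+\sigma)\le1$, so (16) holds. Writing §D.1 in terms of $q=2G^\intercal\xi$ gives the method of §4.3.

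Finally, with one gradient call per round, (iii) gives

$$\kappa r\le\vartheta\bar r\le\frac{\vartheta r}{1-\rho^2}=\frac r{(1-\rho)^2}.$$

Hence $\rho^\star\ge1-1/\sqrt\kappa$. ∎
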